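# NONCOMPUTABLE MINIMA AND UNDECIDABLE EULER-LAGRANGE CONDITIONS FOR REGULAR POLYNOMIAL VARIATIONAL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the simplest problem of the calculus of variations for vector functions of one variable. The endpoints are fixed and rational. The integrand is a polynomial with rational coefficients which may depend on time and is strongly convex and quadratically coercive in the velocity. We prove that the minimal values of such problems are exactly the limits of computable nondecreasing sequences of rationals, and that all these numbers occur in dimension 16. Thus, although a finite difference scheme converges for every such problem, there is a single problem for which no algorithm converges at any computable rate. In dimension 18 we construct a problem with no computable minimizer. In the same dimension we show that it is undecidable whether the Lavrentiev gap occurs, and whether minimizers satisfy the Euler-Lagrange condition with an absolutely continuous adjoint arc.

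**Key words.** discrete approximations, Euler-Lagrange conditions, Lavrentiev phenomenon, singular minimizers, computability

**Mathematics Subject Classification.** 49M25, 49K05, 49N60, 03D78, 03D35

## 1. Introduction

The subject of this paper is the problem (P) of minimizing

$$J[x]:=\int_a^b f(x(t),\dot x(t),t)\,dt \tag{1.1}$$

over absolutely continuous functions (arcs) $x:[a,b]\to\mathbf R^n$ with

$$x(a)=x_a,\qquad x(b)=x_b. \tag{1.2}$$

We call (P) a *regular polynomial problem* if $a,b,x_a,x_b$ are rational, $f$ is a polynomial with rational coefficients, and $f(x,v,t)-|v|^2$ is convex in $v$ and bounded below on $\mathbf R^n\times\mathbf R^n\times[a,b]$. Such a problem is described by finitely many integers, and by Tonelli's theorem its minimal value $V$ is attained.

Euler's direct method replaces (P) by finite difference problems. Mordukhovich [15] developed it for Bolza problems with nonconvex differential inclusions and used it for two purposes: to approximate a minimizer strongly, and to derive necessary conditions. For (P) the latter reduce to the existence of an absolutely continuous $p:[a,b]\to\mathbf R^n$ with

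$$(\dot p(t),p(t))=(f_x,f_v)(\bar x(t),\dot{\bar x}(t),t)\quad\text{a.e.} \tag{1.3}$$

Both parts of that theory require bounded velocities; see hypothesis (H1) and Corollary 6.4 in [15]. Remark 3.2 there discusses effective error estimates, and Section 2 points to the Lavrentiev phenomenon. We ask what remains of the two purposes when the velocity bound is dropped and the data are otherwise as good as possible.

Some obstructions are classical. Lavrentiev [11] and Manià [13] showed that the infimum over Lipschitz arcs may exceed $V$. Ball and Mizel [4] found this gap, and the failure of the Euler-Lagrange equation in integrated form, for strictly convex polynomial integrands. Neither occurs in regular problems that do not depend on $t$, where minimizers are Lipschitzian; see Clarke and Vinter [6].

Several methods converge in spite of the gap. They include those of Ball and Knowles [3] and Li [12] and, for classes of convex problems, those of Ortner [16] and of Balci, Ortner, and Storn [2]. For polynomial control problems with compact constraints, convergent lower bounds are given in [10]. One could therefore hope that a good enough method has an error estimate for polynomial data, or at least that the problems with singular minimizers can be recognized from their coefficients. We show that both hopes are false.

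1. A real number is the minimal value of a regular polynomial problem if and only if it is the limit of a computable nondecreasing sequence of rationals. All such numbers occur with $n=16$ and integrands of one fixed degree (Theorem 6.3). In contrast, a finite infimum of a rational polynomial program in finitely many variables is an algebraic number.

2. A finite difference scheme with no parameter other than the stepsize converges from below for every regular polynomial problem (Theorem 3.1). Without a Lavrentiev gap, $V$ can be computed to any prescribed accuracy (Proposition 4.1). But for one fixed problem, no algorithm converges to $V$ at any computable rate (Corollary 6.4).

3. There is a regular polynomial problem with $n=18$ none of whose minimizers is computable (Theorem 7.2).

4. For $n=18$ and a fixed degree, no algorithm decides whether there is a Lavrentiev gap, whether the minimizers are Lipschitzian, or whether they satisfy (1.3) (Theorem 7.3).

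To our knowledge these characterization and impossibility results are new. Theorem 3.1 is the easy half and is close in spirit to [3].

We now describe the method. It is known that polynomial differential equations simulate computations over unbounded time [7], and that discontinuous ones perform infinitely many steps in bounded time [1]. We borrow the geometric shrinking of scales from the latter work, and the use of two alternating registers from Branicky [5]. The difficulty is that (P) has no dynamic constraint, so an arc may break any rule at a finite price.

The mechanism of [13, 4] overcomes this. Near a singular instant $t=0$, our computation takes place at a spatial scale of at least a constant times $|t|^{2/3}$. The displacements that an arc can cheaply make against the rules are only of order about $|t|$. The relative errors are therefore summable, and every arc of moderate cost performs the whole infinite computation correctly. The program can order the arc to spend small amounts of extra energy. By the recursion theorem it can also monitor its own variational problem, and so steer the minimum to a prescribed number. The form of the resulting characterization has a precedent in the theorem of Hochman and Meyerovitch [8] on entropies of subshifts.

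Section 2 collects facts on existence and regularity, and Section 3 treats discrete approximations. Section 4 reviews the tools from computability theory. Section 5 constructs the integrand and proves the two main lemmas. Minimal values are studied in Section 6, and minimizers and the Euler-Lagrange condition in Section 7. Throughout, $|\cdot|$ is the Euclidean norm.

## 2. Regular Problems and the Lavrentiev Gap

We also need some discontinuous integrands, so we introduce the following hypothesis.

(H) The function $f:\mathbf R^n\times\mathbf R^n\times[a,b]\to(-\infty,\infty]$ is lower semicontinuous and convex in $v$. One has $f\ge\psi(|v|)$, where $\psi$ is bounded below and $\psi(r)/r\to\infty$ as $r\to\infty$. The infimum $V$ of (P) is finite.

We use the following case of Ioffe's theorem [9].

**2.1. PROPOSITION.** *Let $g(u,v)$ be lower semicontinuous, bounded below, and convex in $v$, with $+\infty$ allowed as a value. If $u^k\to u$ uniformly on $[a,b]$ and $v^k\to v$ weakly in $L^1$, then $\int g(u,v)\,dt\le\liminf\int g(u^k,v^k)\,dt$.*

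In particular, (P) has a minimizer under (H). Let $V_{\rm Lip}$ be the infimum of $J$ over Lipschitz arcs satisfying (1.2). The number $V_{\rm Lip}-V$ is the *Lavrentiev gap*.

**2.2. PROPOSITION.** *Let $\bar x$ solve a regular polynomial problem whose integrand has degree $q$ in $v$, and let $I\subset[a,b]$ be a compact interval. The following are equivalent:*

(i) $\dot{\bar x}\in L^q(I)$;

(ii) *(1.3) holds on $I$ with an absolutely continuous $p$;*

(iii) *$\bar x$ is real analytic on $I$.*

*Proof.* For bounded $x$ one has $|f_x|+|f_v|\le C(1+|v|^q)$. Under (i) we may therefore differentiate $J$ along Lipschitz variations supported in $I$, and the du Bois-Reymond lemma gives (ii).

Since $f_{vv}$ is at least twice the identity, the equation $p=f_v(x,v,t)$ has a unique solution $v$, which is analytic in $(x,p,t)$. Under (ii) the pair $(\bar x,p)$ thus solves an analytic differential equation, which gives (iii). Finally, (iii) implies (i). $\square$

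## 3. Discrete Approximations

Let $h=(b-a)/k$ and $t_j=a+jh$. The unknowns of problem $(P_k)$ are nodes $x_0,\dots,x_k$, weights $\lambda_{ji}\ge0$, and triples $(y_{ji},v_{ji},s_{ji})$ at which $f$ is finite. Here $j=0,\dots,k-1$ and $i=1,\dots,n+3$. The problem is to

$$\text{minimize}\quad h\sum_{j}\sum_i\lambda_{ji}\,f(y_{ji},v_{ji},s_{ji}) \tag{3.1}$$

subject to $x_0=x_a$, $x_k=x_b$, $\sum_i\lambda_{ji}=1$, $s_{ji}\in[t_j,t_{j+1}]$, and

$$x_{j+1}=x_j+h\sum_i\lambda_{ji}v_{ji},\qquad |y_{ji}-x_j|\le h\sum_l\lambda_{jl}|v_{jl}|. \tag{3.2}$$

Denote its infimum by $V_k$.

**3.1. THEOREM.** *Under* (H) *one has $V_k\le V$ and $V_k\to V$. Take feasible points of $(P_k)$ with cost $V_k+o(1)$, and let $x^k$ be the polygons through their nodes. Then every subsequence of $\{x^k\}$ has a further subsequence converging uniformly to a minimizer of* (P). *For regular polynomial problems the convergence is strong in $W^{1,2}$.*

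*Proof.* Let $\bar x$ be a minimizer. The mean over $[t_j,t_{j+1}]$ of the $\mathbf R^{n+2}$-valued function $(\dot{\bar x},|\dot{\bar x}|,f(\bar x,\dot{\bar x},t))$ lies in the convex hull of its values. By Carathéodory's theorem it is a convex combination of the values at $n+3$ instants $s_{ji}$. Taking $x_j=\bar x(t_j)$, $y_{ji}=\bar x(s_{ji})$, and $v_{ji}=\dot{\bar x}(s_{ji})$ gives a feasible point of cost $V$. Hence $V_k\le V$.

Now consider the feasible points in the statement. Divide the $j$th cell into intervals of lengths $h\lambda_{ji}$, and let the step function $(y^k,v^k,s^k)$ take the value $(y_{ji},v_{ji},s_{ji})$ on the $i$th of them. The cost (3.1) equals $\int f(y^k,v^k,s^k)\,dt$, so $\{v^k\}$ is uniformly integrable by (H).

Along a subsequence, $v^k\to\dot x$ weakly in $L^1$, where $x$ is an arc satisfying (1.2). By (3.2) and uniform integrability, $x^k\to x$ and $y^k\to x$ uniformly. Also $s^k(t)\to t$ uniformly. Proposition 2.1 with $u=(y,s)$ gives $V\le J[x]\le\liminf V_k$ along this subsequence. This proves all assertions but the last.

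In the regular case, apply Proposition 2.1 separately to $|v|^2$ and to $f-|v|^2$. The sum of the two integrals converges to $J[x]$, so $\|v^k\|_{L^2}\to\|\dot x\|_{L^2}$. Hence $v^k\to\dot x$ in $L^2$. The functions $\dot x^k$ are the cell averages of $v^k$, so they have the same limit. $\square$

## 4. Tools of Computability Theory

A real number is *computable* if an algorithm approximates it to any prescribed accuracy. It is *lower semicomputable* if it is the supremum of a computable sequence of rationals. That sequence can be taken strictly increasing. Some lower semicomputable numbers are not computable [18]. An example is $\sum_{N\in\mathcal H}4^{-N}$, where $\mathcal H$ is the halting set. Computability of a continuous function includes the ability to approximate its value at any given rational point, and this is all we shall use.

**4.1. PROPOSITION.** (i) *Assume* (H). *Let the interval and the endpoints be rational, and let the epigraph of $f$ be semialgebraic over $\mathbf Q$. Then $V$ is lower semicomputable, uniformly in the data.*

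(ii) *One algorithm computes $V$ to any prescribed accuracy for all regular polynomial problems without a Lavrentiev gap.*

*Proof.* The number $V_k$ is defined by a first order formula over the ordered field of reals. By Tarski's decision procedure [19] it is computable from $k$ and the data. Theorem 3.1 gives $V=\sup V_k$, which proves (i).

For polynomial $f$, the bounded convergence theorem shows that $V_{\rm Lip}$ is the infimum of $J$ over admissible polygons with rational vertices. These costs form a computable sequence of rationals. If $V=V_{\rm Lip}$, we compute upper and lower bounds until they are as close as required. $\square$

Let $\varphi_0,\varphi_1,\dots$ be a standard enumeration of the partial computable functions from $\{0,1,\dots\}$ to pairs of positive integ. We use Kleene's *recursion theorem* [17, Chapter 11]: for every partial computable function $g(e,i)$ with such values, there is $e$ with $\varphi_e=g(e,\cdot)$.

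A *counter machine* has labels $1,\dots,\ell^*$ and configurations

$$c=(c_0,c_1,c_2,c_3)\in\{1,\dots,\ell^*\}\times\mathbf Z^3.$$

Each label $\ell$ specifies a counter $\iota(\ell)\in\{1,2,3\}$. The *branch* of $c$ is $\beta=(c_0,\varsigma)$, where $\varsigma=1$ if $c_{\iota(c_0)}\ge1$ and $\varsigma=-1$ otherwise. Each branch specifies a vector $\Delta_\beta\in\mathbf Z^4$, and the next configuration is $Tc=c+\Delta_\beta$.

The *run* on input $e$ is the sequence $c(m)=T^m(1,e,0,0)$, $m\ge0$. One label is designated as the printing label. If $c(m)$ has that label, we say that step $m$ *prints* the number $c_1(m)$. The prints are numbered $0,1,\dots$ in their order of occurrence.

**4.2. PROPOSITION.** *There is a counter machine whose run on each input $e$ has the following property. Print number $i$ occurs if and only if $\varphi_e(0),\dots,\varphi_e(i)$ are all defined. In that case, if $\varphi_e(i)=(d,N)$, it prints $N$ at a step $m\ge d$.*

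*Proof.* Machines with sufficiently many counters compute all partial computable functions [14, Chapter 11]. Take one which stores $e$ and then, for $i=0,1,\dots$, computes $\varphi_e(i)=(d,N)$, idles for $d$ steps, places $N$ in the first counter, and prints. Keep the first counter as it is, and simulate all the others in two counters by Minsky's prime power coding [14, Chapter 14]. This can only delay the prints. $\square$

We fix this machine. For a given input $e$, and for $m\ge0$ and $\tau\ge0$, put

$$S(m,\tau):=\sum N^{-2}, \tag{4.1}$$

where the sum runs over the printing steps $l\ge m$ with $8^{-l}>\tau$, and $N$ is the number printed at step $l$.

## 5. A Universal Integrand

In this section the time interval is $[-1,0]$ and the state is

$$x=(X,Y,\sigma,w,z)\in\mathbf R^5\times\mathbf R^5\times\mathbf R^2\times\mathbf R^3\times\mathbf R=\mathbf R^{16}.$$

We call $X=(\mu,\xi)$ and $Y=(\nu,\eta)$ the *registers*, and the scalars $\mu,\nu$ their *masses*. The coordinates of $\xi,\eta\in\mathbf R^4$ are numbered from $0$ to $3$. Ideally, step $m$ begins with one register equal to $4^{-m}(1,c(m))$.

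For a branch $\beta=(\ell,\varsigma)$ set

$$g_1=\mu^3-t^2,\qquad g_2=\mu^2-16(\xi_0-\ell\mu)^2,\qquad g_3=\varsigma\mu\,(4\xi_{\iota(\ell)}-2\mu)-\mu^2,$$

$$R_\beta(X,Y)=(4\nu-\mu)^2+|4\eta-\xi-\mu\Delta_\beta|^2+\sum_{i=1}^3(g_i-w_i^2)^2+\pi_\ell\,(z^2\xi_1^2+t\mu^2)^2. \tag{5.1}$$

Here $\pi_\ell=1$ for the printing label and $\pi_\ell=0$ otherwise. The dependence on $(w,z,t)$ is suppressed. Let

$$R=\prod_\beta R_\beta(X,Y)\,R_\beta(Y,X).$$

Denote the number of factors by $\gamma$, and put $q=20\gamma+32$. With $G_X=|\sigma-(\mu,0)|$ and $G_Y=|\sigma-(0,\nu)|$, define

$$Q(x,\dot x,t)=G_X^2\,|\dot Y|^q+G_Y^2\,|\dot X|^q+R\,|\dot\sigma|^q. \tag{5.2}$$

This is a nonnegative polynomial with integer coefficients, and it is convex in the velocity. It is invariant under the simultaneous exchanges $X\leftrightarrow Y$ and $\sigma_1\leftrightarrow\sigma_2$. Every statement below about $X$ therefore has a counterpart for $Y$.

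The meaning of (5.2) is as follows. While $\sigma$ points at one register, the other may be rewritten. The pointer $\sigma$ may move only while the registers hold consecutive configurations.

For an integer $E\ge2$ put $A=E^\kappa$ and

$$f_A(x,v,t)=|v|^2+A^{-1}t^q|v|^q+A\,Q(x,v,t). \tag{5.3}$$

The initial state $x^e$ has $X=(1,c(0))$, $\sigma=(1,0)$, and all other coordinates zero. Thus $|x^e|^2=e^2+3$. The terminal state is $0$.

*Constants.* The letter $C$ denotes constants depending only on the machine. The letter $\varepsilon$ denotes any quantity of norm at most $CE^CA^{-1/C}$, with a value that may change from one occurrence to the next. The paper contains finitely many estimates of this kind. We fix the integer $\kappa$ so large that each is as small as its use requires. This choice is independent of $E$ and $e$.

The first lemma constructs arcs that obey the rules exactly.

**5.1. LEMMA.** *There is an integer $K\ge1$, depending only on the machine, with the following property. Let $s\in[-1,0)$, $m\ge0$, and $\tau\in[0,1)$. Let $\bar x$ be a state satisfying*

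$$G_X=0,\qquad |s|^{2/3}/8\le\mu\le2\cdot4^{-m},\qquad |\xi/\mu-c(m)|\le1/4,\qquad |\bar x|^2\le8E|s|.$$

*Then there is an arc on $[s,0]$ from $\bar x$ to $0$ such that $Q=0$ for a.e. $t<-\tau$ and*

$$|\dot x(t)|\le C\sqrt{E/|t|},\qquad \int_s^0|\dot x|^2dt\le K\frac{|\bar x|^2}{|s|}+K\,S(m,\tau). \tag{5.4}$$

*In particular, $A^{-1}t^q|\dot x|^q\le1$.*

*Proof.* Put $\omega=\xi/\mu-c(m)$ and $\mu_j=4^{-j}\mu$, using the values at $\bar x$. The arc rests until $s/64$. It then performs step $m+j$ on the interval $I_j=[8^{-j-2}s,\,8^{-j-3}s]$, for $j=0,1,\dots$. Since $s^2\le512\mu^3$, on $I_j$ we have

$$t^2\le\mu_j^3/8,\qquad\text{and hence}\qquad |t|\le8^{-(m+j)}. \tag{5.5}$$

Suppose that at the start of $I_j$ one register, say $X$, equals $\mu_j(1,c(m+j)+\omega)$ and that $G_X=0$. Let $\beta$ be the branch of $c(m+j)$. By (5.5) and $|\omega|\le1/4$, the corresponding $g_1,g_2,g_3$ are nonnegative on $I_j$. Prescribe the values

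$$Y=\mu_{j+1}(1,c(m+j+1)+\omega),\qquad w_i=\sqrt{g_i}.$$

If step $m+j$ prints $N$ and $8^{-(m+j)}>\tau$, prescribe $z=\sqrt{|t|}/(N+\omega_1)$. Otherwise prescribe $z=0$.

On the first half of $I_j$, keep $X$ and $\sigma$ fixed and move $Y,w,z$ linearly to their prescribed values at the midpoint. Here $Q=0$ because $G_X=0$.

On the second half, keep $X$ and $Y$ fixed, let $w,z$ follow their prescribed values, and move $\sigma$ linearly to $(0,\mu_{j+1})$. Here $R_\beta(X,Y)=0$, and hence $Q=0$, unless the step prints and $8^{-(m+j)}\le\tau$. In that case $I_j\subset[-\tau,0]$ by (5.5). At the end of $I_j$ we have $G_Y=0$, so the construction repeats.

Since $|c(m+j)-c(m)|\le Cj$ and $\mu\le2$, all coordinates other than $z$ are bounded on $I_j$ by $C(1+j)4^{-j}|\bar x|$. Their speeds are at most

$$C(1+j)\,2^j\,|\bar x|/|s|. \tag{5.6}$$

For $w_1$ on the second half this follows from $|\dot w_1|=|t|/w_1\le1\le\mu_j^{3/2}/|t|$. The bound (5.6) also covers the contribution of the initial value of $z$ on $I_0$. Its square has integral at most $C(1+j)^22^{-j}|\bar x|^2/|s|$ over $I_j$, which is summable. Moreover, (5.6) is at most $C\sqrt{E/|t|}$ on $I_j$.

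Each nonzero prescription for $z$ adds at most $C/(N\sqrt{|t|})$ to the speed on two consecutive intervals, and so at most $CN^{-2}$ to the energy. This proves (5.4). Clearly $x(t)\to0$ as $t\to0$. $\square$

The second lemma shows that every arc of moderate cost follows the run. Such an arc may make errors, and may also take machine steps backward.

**5.2. LEMMA.** *Let $\tau\in(0,1)$, and let $x$ be an arc from $x^e$ to $0$ with*

$$\int_{-1}^0|\dot x|^2dt\le E,\qquad\int_{-1}^{-\tau}Q\,dt\le E/A. \tag{5.7}$$

*For every $m\ge1$ with $4^{-m}>2\sqrt{E\tau}$ there are instants $s_m,r_m\in[-1,-\tau]$ such that:*

(i) *$|s_m|$ and $|r_m|$ lie between $16^{-m}/(4E)$ and $64\cdot8^{-m}$;*

(ii) *at $s_m$ one of the registers, say $X$, satisfies*

$$G_X\le|s_m|/2,\qquad |s_m|^{2/3}/8\le\mu\le2\cdot4^{-m},\qquad|\xi/\mu-c(m)|\le1/4;$$

(iii) *if step $m$ prints $N$, then $\int_{r_m}^0\dot z^2dt\ge1/(2N^2)$.*

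*Proof.* By (5.7) and $x(0)=0$,

$$|x(t)|\le\sqrt{E|t|}. \tag{5.8}$$

In particular, positive powers of a mass can be absorbed into $\varepsilon$.

*Step 1: drift of a register.* For $\mu>0$ put $\Phi(X)=(-\log_4\mu,\ \xi/\mu)$. Then $|D\Phi(X)|\le C|X|/\mu^2$. Call $X$ *locked* at $t$ if $\mu\ge|t|^{2/3}/8$ and $G_Y\ge\mu/40$.

When $X$ is locked, (5.2) gives $|\dot X|\le C\mu^{-2/q}Q^{1/q}$. Using (5.8) and $q\ge32$, we obtain

$$\Big|\frac{d}{dt}\Phi(X)\Big|\le C\sqrt E\,|t|^{-5/6-4/(3q)}Q^{1/q}\le\rho(t):=C\sqrt E\,|t|^{-7/8}Q^{1/q}.$$

Since $\frac78\cdot\frac q{q-1}<1$, Hölder's inequality and (5.7) yield

$$\int_{-1}^{-\tau}\rho\,dt=\varepsilon. \tag{5.9}$$

Thus, while a register stays locked, its mass changes by a factor $1+\varepsilon$.

*Step 2: transfer between the registers.* Call $X$ *active* at $t_0\le-\tau$ if, at that instant,

$$\bar\mu:=\mu(t_0)\ge|t_0|^{2/3}/5,\qquad G_X\le\bar\mu/4.$$

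This holds at $t_0=-1$. It implies $G_Y(t_0)\ge\sigma_1(t_0)\ge3\bar\mu/4$.

Let $t_1$ be the first instant in $(t_0,-\tau]$ at which $G_Y=\bar\mu/20$. We call $[t_0,t_1]$ a *period*. If there is no such instant, we call $[t_0,-\tau]$ the *last period*. Within the period, $X$ is locked as long as $|\mu/\bar\mu-1|\le1/4$. By Step 1 and continuity, it is locked throughout, and $\mu=(1+\varepsilon)\bar\mu$.

The length of the period is at most $|t_0|\le(5\bar\mu)^{3/2}$. Suppose that one of the blocks $Y,\sigma$ moves a distance at least $\bar\mu/2$ on a subinterval $I$. By Jensen's inequality, the integral over $I$ of the $q$th power of its speed is at least $\bar\mu^{-(q-3)/2}/C$. By (5.7), at some point of $I$ the coefficient of that block in (5.2) is therefore at most

$$C(E/A)\,\bar\mu^{(q-3)/2}=\varepsilon\bar\mu^{10\gamma}. \tag{5.10}$$

Assume that the period is not the last. Let $t'$ be its last instant with $G_X\le\bar\mu/4$. Then $\sigma_1(t')\ge(3/4+\varepsilon)\bar\mu$, whereas $\sigma_1(t_1)\le\bar\mu/20$. So $\sigma$ moves at least $\bar\mu/2$ on $[t',t_1]$.

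By (5.10), at some $r\in[t',t_1]$ one factor $R_\beta(X,Y)$ or $R_\beta(Y,X)$ equals $\varepsilon\bar\mu^{10}$. Each expression that is squared in this factor equals $\varepsilon\bar\mu^5$. The first two expressions in (5.1) show that $\nu(r)$ is $(1/4+\varepsilon)\bar\mu$ or $(4+\varepsilon)\bar\mu$, respectively, and that

$$\Phi(Y(r))=\Phi(X(r))\pm(1,\Delta_\beta)+\varepsilon\bar\mu. \tag{5.11}$$

The plus sign corresponds to $R_\beta(X,Y)$. The term containing $g_1$ shows that the larger mass is at least $(1+\varepsilon)|r|^{2/3}$. In both cases, then, $\nu(r)\ge(1/4+\varepsilon)|r|^{2/3}$.

On $[r,t_1]$ we have $G_X\ge\bar\mu/4$. Hence $Y$ is locked there as long as $|\nu/\nu(r)-1|\le1/4$. As before, it is locked on all of $[r,t_1]$, and $\nu(t_1)=(1+\varepsilon)\nu(r)$. Consequently

$$\nu(t_1)\ge|t_1|^{2/3}/5,\qquad G_Y(t_1)=\bar\mu/20\le\nu(t_1)/4.$$

So $Y$ is active at $t_1$ and a new period begins. The constants in these estimates are the same for all periods.

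*Step 3: accumulation of errors.* Summing over all periods but the last gives

$$\sum\bar\mu\le2\int_{-1}^0|\dot\sigma|\,dt\le2\sqrt E. \tag{5.12}$$

Each $\bar\mu$ is at least $\tau^{2/3}/5$. Thus there are finitely many periods, and they cover $[-1,-\tau]$.

Follow the value of $\Phi$, starting with $X$ and changing registers at each instant $r$. It starts at $(0,c(0))$, has speed at most $\rho$, and has the jumps (5.11). By (5.9) and (5.12), its total deviation from $(0,c(0))$ plus the sum of the integer jumps $\pm(1,\Delta_\beta)$ is $\varepsilon$.

Hence each period has an integer *node* $(l,c)\in\mathbf Z\times\mathbf Z^4$ such that $\Phi$ of its active register stays within $1/8$ of $(l,c)$. This register is also within that distance at the preceding instant $r$, if there is one. We call $l$ the *level*.

Consider an instant $r$ with small factor belonging to $\beta=(\ell,\varsigma)$. Let $\tilde c$ denote the last four coordinates of $\Phi$ for the register in the first argument of that factor. The terms containing $g_2$ and $g_3$ give

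$$|\tilde c_0-\ell|\le1/4+\varepsilon,\qquad\varsigma\,(\tilde c_{\iota(\ell)}-1/2)\ge1/4+\varepsilon,$$

where $\varepsilon$ may have either sign. The integer vector within $1/8$ of $\tilde c$ is therefore a configuration with branch $\beta$. It follows that the nodes of consecutive periods are $(l,c)$ and $(l+1,Tc)$, in one order or the other.

*Step 4: identification of the run.* By (5.8), the level $l$ of the last period satisfies $4^{-l}\le2\sqrt{E\tau}$, so $l>m$. Consider the period just before the first period of level $m+1$. It has level $m$, and all earlier levels are at most $m$.

Up to this period, the configuration $T^{m-l}c$ is the same for consecutive nodes. Initially it is $c(m)$. So the node of our period is $(m,c(m))$.

Let $X$ be the active register of this period. Throughout the period $X$ is locked and $4^{-m}/2\le\mu\le2\cdot4^{-m}$. Together with (5.8), this gives the bounds in (i) for every instant of the period.

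Since $m\ge1$, there is a preceding period, and its level is $m-1$. Thus $\nu$ passes from $(4+\varepsilon)\bar\mu$ to $(1/4+\varepsilon)\bar\mu$ during our period. By (5.10) and (5.8), at some instant $s_m$ of the period we have $G_X=\varepsilon\bar\mu^2=\varepsilon|s_m|$. This proves (ii).

Let $r_m$ be the instant $r$ of this period. Its small factor is $R_\beta(X,Y)$, where $\beta$ is the branch of $c(m)$. If step $m$ prints $N$, the last term of (5.1) and (5.8) give

$$z^2\xi_1^2=|r_m|\mu^2+\varepsilon\mu^5=(1+\varepsilon)|r_m|\mu^2.$$

Since $|\xi_1/\mu|\le5N/4$, we obtain $z(r_m)^2\ge|r_m|/(2N^2)$. Now (iii) follows from $z(0)=0$ and the Cauchy-Schwarz inequality. $\square$

## 6. Minimal Values

For an input $e$ put

$$B_e=K(e^2+3)+1.$$

In this section we take $E=B_e+1$. Let $V_e$ be the minimum of $\int_{-1}^0f_A\,dt$ over arcs from $x^e$ to $0$. Over the same arcs, define for $0<\tau<1$

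$$W_e(\tau)=\min\Big\{\int_{-1}^{-\tau}f_A\,dt+\int_{-\tau}^0|\dot x|^2dt\Big\}. \tag{6.1}$$

Lemma 5.1 with $s=-1$ and $m=0$ gives

$$W_e(\tau)\le B_e+K\,S(0,\tau). \tag{6.2}$$

**6.1. LEMMA.** *The number $W_e(\tau)$ is computable, uniformly in $e$ and rational $\tau$. Moreover, $W_e(\tau)\uparrow V_e$ as $\tau\downarrow0$.*

*Proof.* Give the integrand in (6.1) the value $|v|^2$ at $t=-\tau$. It is then semialgebraic and satisfies (H). So Proposition 4.1(i) supplies convergent lower bounds.

Because of the second term in (5.3), an arc of finite cost belongs to $W^{1,q}$ on $[-1,-\tau]$ and to $W^{1,2}$ on $[-\tau,0]$. Admissible polygons with rational vertices are dense among these arcs in the corresponding norm. The cost is continuous in that norm, since $f_A$ has degree $q$ in $v$. Enumerating the polygons therefore supplies convergent upper bounds.

Clearly $W_e(\tau)$ does not decrease as $\tau$ decreases, and $W_e(\tau)\le V_e$. Let $W$ be its limit. Along a sequence $\tau\to0$, minimizers in (6.1) converge weakly in $W^{1,2}$ to an admissible arc $x$. Proposition 2.1 gives $\int_{-1}^{-\delta}f_A\,dt\le W$ along $x$ for each $\delta>0$. Letting $\delta\to0$ gives $V_e\le W$. $\square$

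The next estimate says that any substantial further increase of $W_e$ must come from printing.

**6.2. LEMMA.** *Given $e$, an integer $m\ge1$, and a rational $\theta>0$, one can compute a rational $\tau\in(0,\min\{\theta,1\})$ with the following property. If $W_e(\tau)\le E$, then*

$$W_e(\tau')\le W_e(\tau)+\theta+K\,S(m,\tau')\qquad\text{for all }\tau'\in(0,1). \tag{6.3}$$

*Proof.* Compute an upper bound $M$ for $f_A$ on the set $|x|\le2\sqrt E$, $|v|\le1$, $|t|\le1$. Choose an integer $k\ge2$ with $16KE/k\le\theta/2$. Then choose integers $m\le m_1<\dots<m_{k+1}$ with

$$64(M+1)\,8^{-m_1}\le\theta/2,\qquad64\cdot8^{-m_{l+1}}\le\frac{16^{-m_l}}{4Ek}.$$

Finally, choose $\tau$ in the stated range with $2\sqrt{E\tau}<4^{-m_{k+1}}$.

Suppose that $W_e(\tau)\le E$. A minimizer $x$ in (6.1) then satisfies (5.7). The instants given by Lemma 5.2 obey $|s_{m_{l+1}}|\le|s_{m_l}|/k$. On one of the $k$ intervals $[s_{m_l},s_{m_{l+1}}]$, the integral of $|\dot x|^2$ is at most $E/k$. Let $s=s_{m_l}$ be its left end. By the Cauchy-Schwarz inequality and (5.8),

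$$|x(s)|\le\sqrt{E|s|/k}+|x(s_{m_{l+1}})|\le2\sqrt{E|s|/k}.$$

We construct a competitor for $W_e(\tau')$ in three pieces.

On $[-1,s]$ keep $x$. This costs at most $W_e(\tau)$, since $s\le-\tau$.

On $[s,s/2]$ move $\sigma$ linearly to $(\mu(s),0)$ and keep the other coordinates fixed. Here $X$ is the register in Lemma 5.2(ii). The speed is at most $1$, so this costs at most $M|s|$. The state $\bar x$ reached satisfies $|\bar x|^2\le2|x(s)|^2$.

At time $s/2$ the state $\bar x$ meets the assumptions of Lemma 5.1 for step $m_l$. Continue by that lemma, with $\tau'$ in place of $\tau$. This costs at most $16KE/k+K\,S(m_l,\tau')+|s|$.

Adding the three costs gives (6.3). $\square$

**6.3. THEOREM.** *A real number is the minimal value of a regular polynomial problem if and only if it is lower semicomputable. More precisely, for every lower semicomputable $\alpha$ there are integers $e\ge0$, $A\ge1$, and $B$ such that*

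$$\alpha=\min\Big\{\int_{-1}^0\big(|\dot x|^2+A^{-1}t^q|\dot x|^q+A\,Q(x,\dot x,t)-B\big)\,dt\ \Big|\ x(-1)=x^e,\ x(0)=0\Big\},$$

*where the arcs take values in $\mathbf R^{16}$. Every minimizer is real analytic on $[-1,0)$.*

*Proof.* Necessity is Proposition 4.1(i). Analyticity follows from Proposition 2.2, because finite cost implies $\dot x\in L^q$ away from $t=0$.

For sufficiency we may shift $\alpha$ by an integer and assume $\alpha\in(0,1]$. Choose a computable sequence of rationals $0<\alpha_0<\alpha_1<\cdots$ converging to $\alpha$. Define a partial computable function $g(e,i)$ by the following procedure.

(a) If $i=0$, put $n_i=1$. Otherwise run the machine on $e$ until print number $i-1$ occurs, and let $n_i$ be the number of the next step.

(b) Compute $\tau_i$ by Lemma 6.2 with $m=n_i$ and $\theta=\alpha_{i+1}-\alpha_i$. Choose $d_i\ge1$ with $8^{-d_i}\le\tau_i$.

(c) Put $D_i=B_e+\alpha_i-W_e(\tau_i)$. Using Lemma 6.1, search in parallel through all positive integers for an $N_i$ with

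$$\tfrac18\min\{D_i,K\}<KN_i^{-2}<D_i. \tag{6.4}$$

Return $(d_i,N_i)$.

The search in (c) succeeds whenever $D_i>0$. Indeed, the least $N$ with $KN^{-2}<D_i$ satisfies (6.4), and strict inequalities between computable numbers can be verified in finite time.

By the recursion theorem, fix $e$ with $\varphi_e=g(e,\cdot)$. We shall use the following observation. Suppose that stages (a) and (b) terminate for some $i$. Then no print numbered $i$ or higher occurs at a step $l$ with $8^{-l}>\tau_i$. For if (c) terminates, all these prints occur at steps $l\ge d_i$, and if it does not, they never occur.

We prove by induction that stages (a) and (b) terminate and $D_i>0$ for every $i$. For $i=0$ the observation gives $S(0,\tau_0)=0$. So $D_0\ge\alpha_0>0$ by (6.2).

Assume the assertion up to $i$. Then $\varphi_e(0),\dots,\varphi_e(i)$ are defined. Hence print number $i$ occurs, and stages (a) and (b) terminate for $i+1$. By the observation, only print number $i$ can contribute to $S(n_i,\tau_{i+1})$. Also $W_e(\tau_i)<B_e+\alpha_i\le E$. Thus (6.3) and (6.4) give

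$$W_e(\tau_{i+1})\le W_e(\tau_i)+(\alpha_{i+1}-\alpha_i)+KN_i^{-2}<B_e+\alpha_{i+1}.$$

This says that $D_{i+1}>0$, and completes the induction.

Since $\tau_i\to0$, Lemma 6.1 now gives $V_e\le B_e+\alpha\le E$. A minimizer for $V_e$ therefore satisfies (5.7) for every $\tau$. Parts (i) and (iii) of Lemma 5.2, together with the integrability of $\dot z^2$, force $N_i\to\infty$. By (6.4) it follows that $D_i\to0$. Hence $V_e=B_e+\alpha$, and we take $B=B_e$. $\square$

**6.4. COROLLARY.** *There is a regular polynomial problem with $n=16$ whose minimal value $V$ has the following property. For every computable sequence of reals $\tilde V_k$ and every computable sequence of positive rationals $\delta_k\to0$,*

$$\limsup_{k\to\infty}\,|\tilde V_k-V|/\delta_k=\infty.$$

*Proof.* Apply Theorem 6.3 to a noncomputable $\alpha$. A bound $|\tilde V_k-V|\le C\delta_k$ with an integer $C$ would give an algorithm for computing $V$. $\square$

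This applies to the convergent scheme of Section 3. It applies equally to any other algorithm, adaptive or not, even one designed for this particular problem.

## 7. Minimizers and the Euler-Lagrange Condition

We now place the singular instant inside the interval $[-1,1]$ and add two scalar state variables $y$ and $u$. The integer $E\ge B_e$ will be specified in each theorem, and $A=E^\kappa$ as before. The endpoint conditions include

$$x(-1)=x^e,\qquad x(1)=0,\qquad y(-1)=-1,\qquad y(1)=1. \tag{7.1}$$

Put

$$\tilde Q=Q+(y^5-t^3)^2\,\dot y^q.$$

The new term will force $x(0)=0$. The following lemma is a version of Manià's argument [13].

**7.1. LEMMA.** *If an arc satisfies (7.1) and $\int_{-1}^1\tilde Q\,dt\le E/A$, then $\dot y$ is not in $L^q$ on any neighborhood of $0$.*

*Proof.* Suppose that $y(t_0)\le t_0^{3/5}/2$ for some $t_0\in(0,1)$. Let $t_1>t_0$ be the first instant with $y(t_1)=3t_1^{3/5}/4$. On $[t_0,t_1]$ we have $t^3-y^5\ge t^3/2$. Hölder's inequality gives

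$$\tfrac14t_1^{3/5}\le\Big(\int_{t_0}^{t_1}t^6\dot y^q\,dt\Big)^{1/q}\Big(\int_0^{t_1}t^{-6/(q-1)}dt\Big)^{1-1/q}\le2\,(4E/A)^{1/q}\,t_1^{1-7/q}.$$

This is impossible, since $1-7/q>3/5$ and the coefficient on the right is $\varepsilon$.

The same argument applies to $-y(-t)$. Hence $y(t)-y(-t)\ge t^{3/5}$ for all $t\in(0,1)$. If $\dot y$ were in $L^q$ near $0$, this difference would be $O(t^{1-1/q})$. $\square$

Both theorems below use the same comparison arc. Let $x^*$ be given on $[-1,0]$ by Lemma 5.1 with $\bar x=x^e$, $m=0$, and $\tau=0$. Extend it by zero to $[0,1]$, and let $y^*(t)=t^{3/5}$, using the real fifth root. Along this arc $\tilde Q=0$ a.e., and $|x^*(t)|\le C\sqrt{E|t|}$. By (5.4),

$$\int|\dot x^*|^2\le B_e-1+K\,S(0,0),\qquad\int(\dot y^*)^2=\frac{18}5,\qquad A^{-1}\!\int(t^2+|x^*|^4)^{q/2}\,|(\dot x^*,\dot y^*)|^q\le1. \tag{7.2}$$

**7.2. THEOREM.** *There is a regular polynomial problem with $n=18$ such that the halting problem can be decided from the values of any one of its minimizers at rational points. In particular, none of its minimizers is computable.*

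*Proof.* Let $N_0,N_1,\dots$ be a computable enumeration, without repetitions, of the halting set $\mathcal H\subset\{1,2,\dots\}$. Choose $e$ with $\varphi_e(i)=(1,N_i)$. Then $S(0,0)<2$. Put $E=2B_e+4K+5$. Impose (7.1) and $u(\pm1)=1$, and take

$$f=|\dot x|^2+\dot y^2+\dot u^2+u^2\dot z^2+A^{-1}(t^2+|x|^4)^{q/2}\,|(\dot x,\dot y)|^q+A\tilde Q.$$

This problem is regular. By (7.2), the arc $(x^*,y^*,1)$ costs at most $E$.

Let $(x,y,u)$ be any minimizer. By Lemma 7.1 and finiteness of the cost, the continuous function $t^2+|x(t)|^4$ vanishes at $t=0$. So $x(0)=0$, and Lemma 5.2 applies for every $\tau$.

The component $u$ minimizes the strictly convex functional $\int(\dot u^2+u^2\dot z^2)\,dt$ under its endpoint conditions. Hence $u=|u|$, the derivative $\dot u$ is absolutely continuous, and $\ddot u=u\dot z^2$. At a zero of $u$ we would have $\dot u=0$, and then $u\equiv0$ by uniqueness for this linear equation. Thus $u\ge\lambda$ for some rational $\lambda>0$.

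For $0<\delta<1/2$ consider

$$D(\delta):=\frac{u(2\delta)-2u(0)+u(-2\delta)}{\delta}=\frac1\delta\int_{-2\delta}^{2\delta}(2\delta-|t|)\,u\,\dot z^2dt.$$

It satisfies $D(\delta)\ge\lambda\int_{-\delta}^0\dot z^2dt$, and it tends to $0$ as $\delta\to0$.

Given $N$, use the values of $u$ to find a rational $\delta$ with $D(\delta)<\lambda/(2N^2)$. By Lemma 5.2, the number $N$ is not printed at any step $m$ with $64\cdot8^{-m}\le\delta$. Inspecting the finitely many remaining steps decides whether $N\in\mathcal H$. $\square$

**7.3. THEOREM.** *There is an algorithm that assigns to each Turing machine a regular polynomial problem on $[-1,1]$, with $n=18$ and of a fixed degree, so that the following holds.*

(i) *If the machine halts on the blank tape, then every minimizer is real analytic on $[-1,1]$ and satisfies (1.3), and there is no Lavrentiev gap.*

(ii) *If it does not halt, then the gap exceeds $1$, no minimizer is Lipschitzian, and no minimizer satisfies (1.3) with $p$ absolutely continuous on $[-1,1]$.*

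*Consequently, each of these properties is undecidable.*

*Proof.* From the Turing machine compute an index $e$ such that $\varphi_e\equiv(1,1)$ if the machine halts, and $\varphi_e$ is nowhere defined otherwise. Put $U=10B_e$ and $E=3U^2$. Impose (7.1) and $u(\pm1)=0$. With $v=(\dot x,\dot y,\dot u)$, take

$$f=|v|^2+A^{-1}(t^2+u^2+|x|^4)^{q/2}\,|v|^q+A\,(u-U)^2\,\tilde Q. \tag{7.3}$$

This problem is regular. Call an admissible arc *low* if $u\le U-1$ everywhere, and *high* otherwise.

A low arc of cost at most $E$ satisfies $\int\tilde Q\,dt\le E/A$. By Lemma 7.1 it is not Lipschitzian, and finiteness of the second term of (7.3) forces $x(0)=0$. So Lemma 5.2 applies to it for every $\tau$.

A high arc has $\max u\ge0.9U$. By the Cauchy-Schwarz inequality,

$$\int\dot u^2dt\ge1.62\,U^2,\qquad\text{and}\qquad\int\dot u^2dt\ge3.24\,U^2>E\quad\text{if }u(0)=0. \tag{7.4}$$

Suppose that the machine does not halt. Then nothing is printed. By (7.2), the arc $(x^*,y^*,0)$ costs at most $B_e+4<U^2$. Every Lipschitz arc, low or high, costs at least $1.62\,U^2$. So the gap exceeds $1$, and no minimizer is Lipschitzian. By Proposition 2.2, no minimizer satisfies (1.3) on $[-1,1]$.

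Suppose that the machine halts. Then the number $1$ is printed infinitely often. By Lemma 5.2(i),(iii) and the integrability of $\dot z^2$, there is no low arc of cost at most $E$.

Consider the following polygon. On $[-1,-1/5]$ only $u$ moves, from $0$ to $U$. On $[-1/5,1/5]$ only $(x,y)$ moves, from $(x^e,-1)$ to $(0,1)$. On $[1/5,1]$ only $u$ moves, back to $0$. The last term of (7.3) vanishes along it, and the second contributes $\varepsilon\le1$. Its cost is therefore at most

$$2.5\,U^2+2.5\,(|x^e|^2+4)+1<E.$$

Hence every minimizer is high, and has $u(0)\ne0$ by (7.4). Along a minimizer the coefficient of $|v|^q$ in (7.3) is then bounded away from zero, so $v\in L^q[-1,1]$. Proposition 2.2 gives (i). $\square$

**7.4. Remark.** In case (ii), the minimizers are still analytic and satisfy the Euler equation on each side of $t=0$. What fails is the existence of one absolutely continuous adjoint arc on the whole interval. All minimizers considered here are global, and the integrands are convex in the velocity. They are therefore intermediate relaxed local minima of every rank in the sense of [15].

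**7.5. Remark.** Dependence on $t$ is essential: by [6] and Proposition 4.1(ii), autonomous regular polynomial problems have computable minimal values. We make no claim that the dimensions 16 and 18 are minimal. In particular, the proofs leave open whether $V$ is always computable when $n=1$.
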